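# Which integral constraints make a viscous shock trainable?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the stationary viscous Burgers equation, a mass constraint is known to make a small loss imply a small error, uniformly in the viscosity $\varepsilon$. We ask whether it also makes a small gradient imply a small loss. We compare mass constraints with different positive weights $w$. The resulting losses are uniformly equivalent and have no spurious critical points, yet they behave very differently. If $|\int w\operatorname{sgn}x|>\int w\sqrt{|x|}$, the Polyak–Łojasiewicz constant has exact order $\varepsilon^5$ on every fixed sublevel set, and gradient descent trains a tanh network in polynomial time. Under the opposite strict inequality, which the ordinary mass constraint satisfies, this remains true below the loss value $1/2$. At that value, an exponentially flat plateau of two-shock states appears. Adding the energy balance to the mass constraint turns the plateau into a spurious local minimum.

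## 1. Introduction

A physics-informed neural network (PINN) is trained by reducing the residual of a differential equation [2]. Integral identities satisfied by the solution are often added to the loss. Lee [1] explained their benefit through stability estimates. One of the examples in that work is

$$-\varepsilon u''+uu'=0\ \text{ in }I=(-1,1),\qquad u(-1)=1,\quad u(1)=-1.\tag{1.1}$$

Its solution is $u(x)=-A\tanh(Ax/2\varepsilon)$, where $A\in(1,2)$ solves $A\tanh(A/2\varepsilon)=1$. For an approximation $v$ with the same boundary values and a weight $w$, we define

$$r:=-\varepsilon v''+vv',\qquad D:=\int_Iw(v-u),\qquad \mathcal L_w(v):=\|r\|_2^2+D^2.$$

Thus $\mathcal L_0$ is the standard loss and $\mathcal L_1$ is the augmented loss of [1]. There it is proved that $\mathcal L_0$ has an exponentially large stability constant, whereas $\mathcal L_1$ controls the error uniformly in $\varepsilon$. That comparison presupposes that training reaches a small loss, and optimization is left for future work.

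Several results concern the optimization of residual losses. Lemoine and Münch [3] proved global convergence of a least-squares method for the Navier–Stokes equations. Sirignano, Spiliopoulos and Cohen [4] proved convergence of PINN training for a class of semilinear equations as width and time tend to infinity. They assume a surjective linearization, which fails for (1.1) once a constraint is appended. Esteve-Yagüe, Tsai and Osher [5] studied spurious critical points through the adjoint equation. For inviscid conservation laws with transonic data, they showed that minimizing sequences converge to a non-solution, while a fixed positive viscosity restores convergence. Ill-conditioning is studied in [6], and shock displacement caused by sampling in [7]. To our knowledge, no earlier work determines how the landscape of a constrained loss depends on the viscosity and on the constraint.

In this work, we ask whether constraints that are equally good for stability are equally good for training. A heuristic calculation suggests that they are not. The residual is the derivative of the flux

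$$R:=-\varepsilon v'+v^2/2.$$

For small $\varepsilon$ we expect $|v|\approx\sqrt{2R}$, and a downward jump between the two branches costs nothing. An upward crossing of zero requires $R\le0$, while $R\approx1/2$ at the endpoints. The cheapest such flux is $|x|/2$, at cost $1/2$. In our normalization, this is also the flux of the inviscid limit profile found in [5]. It is shared by all the two-shock states

$$V_{a,b}(x):=-\operatorname{sgn}\big((x-a)x(x-b)\big)\sqrt{|x|},\qquad -1\le a\le0\le b\le1.$$

Since $u\to-\operatorname{sgn}x$, the constraint detects all of these states exactly when

$$\Gamma(w):=\Big|\int_Iw\operatorname{sgn}x\Big|-\int_Iw\sqrt{|x|}$$

is positive. For the mass constraint, $\Gamma(1)=-4/3$.

We prove that these states are the only obstruction. The Polyak–Łojasiewicz constant on $\{\mathcal L_w\le M\}$ behaves as follows as $\varepsilon\to0$.

| Loss | $M<1/2$ | $M>1/2$ |
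|---|---|---|
| standard | $\le C\varepsilon^2e^{-2/\varepsilon}$ | $\le C\varepsilon^2e^{-2/\varepsilon}$ |
| $w>0$, $\Gamma(w)<0$ | $\asymp\varepsilon^5$ | $\le e^{-c/\varepsilon}$ |
| $w>0$, $\Gamma(w)>0$ | $\asymp\varepsilon^5$ | $\asymp\varepsilon^5$ |

The contributions of this paper are the following.

- We classify all approximations with bounded loss and small gradient, and we establish the table (Section 3).
- We show that a second valid constraint can create a spurious local minimum where there was none (Section 3.4).
- We deduce polynomial upper bounds and exponential lower bounds for gradient descent on finite networks (Section 4).

## 2. Preliminaries

### 2.1. Losses and their gradients

Throughout, $0<\varepsilon\le1$. A *weight* is a function $w$ of bounded variation on $I$, independent of $\varepsilon$, with $\inf w>0$. A penalty coefficient can be absorbed into $w$ without changing the sign of $\Gamma(w)$. Constants $c,C>0$ may depend on $w$, on a loss bound $M$, and on fixed points or intervals, but not on $\varepsilon$.

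Let $\mathcal A:=\{v\in H^2(I):v(\mp1)=\pm1\}$, and give $X:=H^2\cap H^1_0$ the norm $\|h''\|_2$. For $v\in\mathcal A$, define $g\in L^2(I)$ by

$$\tfrac12\mathcal L_w'(v)h=\int_Ir\big(-\varepsilon h''+(vh)'\big)+D\int_Iwh=-\int_Igh''\qquad(h\in X).\tag{2.1}$$

Then $G(v):=\|g\|_2$ is half the norm of the gradient. The Polyak–Łojasiewicz constant [8] is

$$\mu_w(\varepsilon,M):=\inf\big\{G(v)^2/\mathcal L_w(v):v\in\mathcal A,\ 0<\mathcal L_w(v)\le M\big\}.$$

The *reflection* $v(x)\mapsto-v(-x)$, $w(x)\mapsto w(-x)$ preserves the loss and $G$, and changes the sign of $D$.

### 2.2. Stability estimates

The flux of $u$ is $A^2/2$, so $S:=R-A^2/2$ equals $-\varepsilon(v-u)'+\frac12(v+u)(v-u)$. Hence

$$\varepsilon(v-u)(x)F(x)=\int_x^1SF,\qquad F(x):=\exp\Big(\frac1{2\varepsilon}\int_x^1(u+v)\Big).\tag{2.2}$$

Taking $x=-1$ shows that $S$ has a zero. Since $S'=r$, and $v^2=2R$ at interior extrema of $v$, we obtain

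$$\|S\|_\infty\le\sqrt2\|r\|_2,\qquad\|v\|_\infty^2\le A^2+2\sqrt2\|r\|_2.\tag{2.3}$$

We quote two facts from [1, proof of Theorem 3.8, and Theorem 3.10]. First, if $\|r\|_2\le1/(4\sqrt2)$, then some translate $u_s:=u(\cdot-s)$ satisfies $\|v-u_s\|_\infty\le4\sqrt2\|r\|_2$. Second, for $w=1$ and every $v\in\mathcal A$,

$$\|v-u\|_2^2\le C\min\{\varepsilon^{-1}\mathcal L_w(v),\mathcal L_w(v)^{1/2}\}.\tag{2.4}$$

**Lemma 2.1** (Equivalence of the losses). *For every weight, $c\mathcal L_1\le\mathcal L_w\le C\mathcal L_1$ on $\mathcal A$. In particular, (2.4) holds for every weight.*

*Proof.* Since $|D|\le C\|v-u\|_1$, it suffices to prove $\|v-u\|_1\le C(|D|+\|r\|_2)$ for every weight. For $\|r\|_2>1/(4\sqrt2)$ this follows from (2.3). Otherwise, $u_s-u$ has one sign, so $c\|u_s-u\|_1\le|\int w(u_s-u)|\le|D|+C\|r\|_2$. ∎

Thus, up to constants, no stability estimate can distinguish these losses.

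### 2.3. The inviscid limit

**Lemma 2.2.** *If $v\in\mathcal A$ and $\|r\|_2^2\le M$, then*

$$\|v\|_\infty+\varepsilon\|v'\|_\infty+\varepsilon^{1/2}\|v'\|_2+\varepsilon^{3/2}\|v''\|_2+\varepsilon\|v''\|_1\le C.$$

*Proof.* The first two bounds follow from (2.3) and $\varepsilon v'=v^2/2-R$. The third follows from

$$\int_Irv=\varepsilon\|v'\|_2^2+\varepsilon\big(v'(1)+v'(-1)\big)-\tfrac23,\tag{2.5}$$

and the fourth from $\varepsilon v''=vv'-r$.

For the last bound we need $\|vv'\|_1\le C$. Since $\int_I|v|v'=-1$, it suffices to bound the integral of $|v|v'$ over $\{v'>0\}$. At most two components of this set touch $\partial I$, and each contributes at most $\|v\|_\infty^2$. On any other component $(\alpha,\beta)$, we have $v^2/2=R$ at both ends. If $v$ has no zero inside, the contribution is $|R(\beta)-R(\alpha)|$. If it has one, then $R<0$ there and the contribution is $R(\alpha)+R(\beta)$. Both are at most $\int_\alpha^\beta|r|$. ∎

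When working with sequences, we omit the index.

**Lemma 2.3.** *Let $\varepsilon\to0$ and $v\in\mathcal A$ with $\|r\|_2^2\le M$. Along a subsequence, $R\to R_0$ uniformly and weakly in $H^1$, and $v\to v_0$ in $L^2$, where $v_0^2=2R_0$. Moreover:*

*(a) If $R_0>0$ on a compact interval $K\subset\bar I$, there are points $s\in K$ such that, on $K$, $v\ge c$ for $x\le s-C\varepsilon$ and $v\le-c$ for $x\ge s+C\varepsilon$. On each component of $\{R_0>0\}$, we have $v_0=\operatorname{sgn}(s_0-x)\sqrt{2R_0}$ for some $s_0$ in its closure.*

*(b) $R_0(\pm1)\ge1/2$. If $R_0(1)>1/2$, then $v\ge1$ on $[1-c,1-C\varepsilon]$. If $R_0(-1)>1/2$, then $v\le-1$ on $[-1+C\varepsilon,-1+c]$.*

*Proof.* The fluxes are bounded in $H^1$, and $v^2/2-R=\varepsilon v'\to0$ in $L^2$.

If $R\ge c^2$ on $K$, then $\varepsilon v'\le-c^2/2$ at points of $K$ where $|v|\le c$. So $v$ has at most one zero in $K$. Let $s$ be this zero, or the right (left) endpoint if $v$ is positive (negative) on $K$. This gives the first claim in (a). A diagonal argument gives the convergence of $v$ and the form of $v_0$.

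Suppose $R_0(1)<1/2$. Near $1$ we then have $\varepsilon v'\ge c$ wherever $v\le-1$. Integrating leftwards from $v(1)=-1$ contradicts $\|v\|_\infty\le C$. If $R_0(1)>1/2$, then near $1$ we have $\varepsilon v'\le-c$ wherever $|v|\le1$, which gives the stated bound. Reflection treats the other endpoint. ∎

### 2.4. The adjoint equation

The residual need not be differentiable, but it becomes so after a multiple of $g$ is subtracted. We set

$$\rho:=r-\frac g\varepsilon,\qquad q:=\rho'+\frac{vg}{\varepsilon^2},\qquad k:=\frac{(\varepsilon v'+v^2)g}{\varepsilon^2},\qquad E(x):=\exp\Big(\frac1\varepsilon\int_0^xv\Big),$$

and write $\ell:=\mathcal L_w(v)^{1/2}$ and $\kappa:=\varepsilon^{-5/2}G(v)$.

**Lemma 2.4.** *Let $w$ be a weight or zero. Then $\rho\in H_0^1$, $q\in H^1$, and*

$$\varepsilon q'+vq=Dw+k,\qquad\text{that is,}\qquad\varepsilon(Eq)'=(Dw+k)E.\tag{2.6}$$

*If $\ell^2\le M$, then*

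$$\|r-\rho\|_2=\kappa\varepsilon^{3/2},\qquad\|k\|_2+\|\rho'-q\|_2\le C\kappa\varepsilon^{1/2},\qquad\|\rho\|_{H^1}+\varepsilon\|q\|_\infty\le C\varepsilon^{-3/2}\ell.\tag{2.7}$$

*Proof.* Equation (2.1) reads $\int[-\varepsilon\rho h''+rvh'+(rv'+Dw)h]=0$. Compactly supported $h$ show that $Z:=\varepsilon\rho'+rv$ satisfies $Z'=rv'+Dw\in L^2$. Hence $\rho\in H^1$, and general $h\in X$ give $\rho(\pm1)=0$. Differentiating $\varepsilon q=Z-v\rho$ gives (2.6).

The first two estimates follow from the definitions and Lemma 2.2. Finally, $\int Z=\int rv$ and $\|Z'\|_1\le C\varepsilon^{-1/2}\ell$. Thus $\|Z\|_\infty\le C\varepsilon^{-1/2}\ell$, which gives the last estimate. ∎

## 3. Gradient estimates with and without integral constraints

### 3.1. Critical points and the landscape near the solution

**Theorem 3.1** (Critical points and upper bounds). *Let $w$ be a weight or zero. For every $\varepsilon$, the only critical point of $\mathcal L_w$ on $\mathcal A$ is $u$. For every $M>0$,*

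$$\mu_0(\varepsilon,M)\le C\varepsilon^2e^{-2/\varepsilon},\qquad\mu_w(\varepsilon,M)\le C\varepsilon^5.$$

*Proof.* • *On the critical points.* If $g=0$, then $r(\pm1)=0$ and $\varepsilon(Er')'=DwE$. If $D=0$, this forces $r=0$, so $v=u$ by (2.2) and (2.3). If $D>0$, then $Er'$ is strictly increasing, so $r<0$ in $I$. Then $S$ is strictly decreasing and $\int_ISF=0$. By (2.2), $v<u$ in $I$, which contradicts $D>0$. Reflection excludes $D<0$.

• *On the upper bounds.* Let $B$ be the bounded self-adjoint operator on $X$ with

$$\langle Bh,h\rangle_X=\|-\varepsilon h''+(uh)'\|_2^2+\Big(\int wh\Big)^2.$$

This form is positive for $h\neq0$, by an integrating factor as in (2.2). As $t\to0$, the ratio $G^2/\mathcal L_w$ at $u+th$ tends to $\|Bh\|_X^2/\langle Bh,h\rangle_X$. By the spectral theorem, $\mu_w$ is therefore at most the bottom of the spectrum of $B$.

We evaluate the Rayleigh quotient at $h=u'-u'(1)\in X$. Here $\|h\|_X^2\ge c\varepsilon^{-5}$ and $\|h\|_1\le C$. Also $-\varepsilon h''+(uh)'=-u'(1)u'$, whose squared norm is at most $C\varepsilon^{-3}e^{-2/\varepsilon}$. Both bounds follow. ∎

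The last test function is the classical slow translation mode of the shock [9].

### 3.2. Approximations with a small gradient

The next theorem is the central result. It makes no assumption on the number or position of the layers.

**Theorem 3.2** (Classification). *Let $w$ be a weight. Let $\varepsilon\to0$ and $v\in\mathcal A$ satisfy*

$$0<\mathcal L_w(v)\le M,\qquad G(v)^2=o\big(\varepsilon^5\mathcal L_w(v)\big).$$

*Then, along a subsequence and for some $-1\le a\le0\le b\le1$,*

$$v\to V_{a,b}\ \text{ and }\ r\to\tfrac12\operatorname{sgn}x\ \text{ in }L^2,\qquad D\to0,\qquad\mathcal L_w(v)\to\tfrac12.$$

*Proof.* The hypothesis says that $\kappa=o(\ell)$. We pass to a subsequence as in Lemma 2.3, with $D\to D_0$. By (2.7), $\rho\rightharpoonup R_0'$ in $L^2$ and $q\to R_0''$ in distributions.

We first record two consequences of (2.6) and (2.7). On an interval of length at most $2\varepsilon$, the function $E$ varies by a bounded factor and $\int|k|\le C\kappa\varepsilon$. Subdividing gives

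$$\int_J|k|E\le C\kappa\int_JE\qquad\text{for every interval }J\subset\bar I\text{ with }|J|\ge\varepsilon.\tag{3.1}$$

Next, let $K=[\alpha,\beta]$ and $s$ be as in Lemma 2.3(a). If $y\in K$ and $x$ lies between $y$ and $s$, then $E(y)\le Ce^{-c|x-y|/\varepsilon}E(x)$. Integrating (2.6) towards $s$ and using the Cauchy–Schwarz inequality, we obtain

$$\begin{aligned}|q(x)-q(\alpha)E(\alpha)/E(x)|&\le C(|D|+\kappa)&&(\alpha\le x\le s),\\|q(x)-q(\beta)E(\beta)/E(x)|&\le C(|D|+\kappa)&&(s\le x\le\beta).\end{aligned}\tag{3.2}$$

Since $\|q\|_\infty\le C\varepsilon^{-5/2}\ell$, it follows that

$$|q|\le C|D|+o(\ell)\qquad\text{on compact subsets of }I\cap\{R_0>0\}.\tag{3.3}$$

• *On the limit of $D$.* Suppose $D_0\ne0$. By reflection we may assume $D_0>0$. By (2.6) and (3.1), $(Eq)(y)>(Eq)(x)$ whenever $y\ge x+\varepsilon$.

Let $z$ be the first point of $\bar I$ with $q(z)\ge0$, or $z=1$ if there is none. Then $q<0$ to the left of $z$, and $q\ge-C\kappa$ to its right. Since

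$$\rho(x)=\int_{-1}^xq+o(1)=-\int_x^1q+o(1),$$

we have $\rho\le o(1)$ on $I$. Thus $R_0$ is nonincreasing, and $R_0\ge R_0(1)\ge1/2$.

Lemma 2.3(a) now gives $v_0=\operatorname{sgn}(s_0-x)\sqrt{2R_0}$ on $I$. If $s_0=-1$, then $v_0\le-1$ and $D_0\le0$. Hence $s_0>-1$, and Lemma 2.3(b) gives $R_0(-1)=1/2$. So $R_0\equiv1/2$. However, on compact subsets of $(-1,s_0)$, (2.6) and (3.1) give

$$q(x)\ge o(1)+\frac c\varepsilon\int_{-1}^x\frac{E(y)}{E(x)}\,dy\ge c'>0.$$

This contradicts $R_0''=0$. Therefore $D\to0$.

• *On the shape of $R_0$.* By (3.3), $R_0$ is affine on each component of $I\cap\{R_0>0\}$, and $\rho\to R_0'$ locally uniformly there.

Suppose $R_0(1)>1/2$. By Lemma 2.3(b), (3.2) holds on $[1-c,1]$ with $s=1$. Then $q\to0$ uniformly near $1$, and $\rho(1)=0$ gives $R_0'=0$ there. So $R_0$ is a constant larger than $1/2$ on all of $I$. By Lemma 2.3(b), $v_0$ is negative near $-1$ and positive near $1$, which contradicts Lemma 2.3(a). The same argument applies at $-1$, so $R_0(\pm1)=1/2$.

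Consequently, either $R_0\equiv1/2$, or $R_0$ vanishes on some $[x_1,x_2]\subset I$ and is positive and affine on each side.

• *On the case $R_0\equiv1/2$.* We exclude this case, allowing $\ell$ to be arbitrarily small. Take $K=\bar I$. Since $D\to0$ and $w>0$, we have $s\to0$. Integrating (2.6) gives

$$D\int_IwE=\varepsilon[Eq]_{-1}^1-\int_IkE.$$

Here $\int_IE\ge c\varepsilon E(s)$ and $E(\pm1)\le Ce^{-c/\varepsilon}E(s)$. By (2.7) and (3.1), $D=o(\ell)$. Hence $\|\rho\|_2=\ell+o(\ell)$.

By (3.3), $\rho=\rho(s)+o(\ell)$ on compact subsets of $I$, so $|\rho(s)|\le C\ell$. By (3.2), on each side of $s$ the function $\rho$ is within $o(\ell)$ of a monotone function. Since $\rho(\pm1)=0$, this gives $\|\rho\|_\infty\le C\ell$. It follows that $\|r-\rho(s)\|_2=o(\ell)$, and therefore

$$|S(1)-S(-1)|=\Big|\int_Ir\Big|=(\sqrt2+o(1))\ell.\tag{3.4}$$

On the other hand, (2.4) gives a point $x\in[1/2,3/4]$ with $|(v-u)(x)|\le C\varepsilon^{-1/2}\ell$. For $y\in[1/2,1]$ we have

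$$e^{-C(1-y)/\varepsilon}\le F(y)\le e^{-c(1-y)/\varepsilon},\qquad|S(1)-S(y)|\le\ell\sqrt{1-y}.$$

Substituting these in (2.2) gives $|S(1)|\le C\sqrt\varepsilon\,\ell$. By reflection, $|S(-1)|\le C\sqrt\varepsilon\,\ell$. This contradicts (3.4).

• *On the symmetry of $R_0$.* Define $H:=\varepsilon qv'+\rho^2/2$. By (2.6) and $\varepsilon v''=vv'-r$,

$$H'=Dwv'+kv'+q(\rho-r)+\rho(\rho'-q).$$

The last three terms are $O(\kappa)$ in $L^1$, by Lemma 2.2 and (2.7). Since $w$ has bounded variation, $|\int_x^ywv'|\le C$ for all $x,y$. Thus the oscillation of $H$ tends to zero.

At points of $I\setminus[x_1,x_2]$ we have $H\to(R_0')^2/2$. The two slopes therefore have the same modulus $\sigma>0$. Hence, for some $x_0\in[0,1)$,

$$R_0=\sigma(|x|-x_0)_+,\qquad H\to\sigma^2/2\ \text{ uniformly}.$$

• *On the zero set of $R_0$.* Fix $\xi\in(x_0,1)$ and let $J=[-\xi,\xi]$. Using (2.6) and $v^2=2R+2\varepsilon v'$, we find

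$$(\varepsilon qv+2\rho R)'=\tfrac52\rho^2-H+(Dw+k)v+2R(\rho'-q)+2\rho(r-\rho).$$

The last three terms tend to zero in $L^1$. The integral of the left side over $J$ tends to $4\sigma^2(\xi-x_0)$. Hence

$$\int_J\rho^2\to2\xi\sigma^2-\tfrac85\sigma^2x_0.\tag{3.5}$$

To bound this integral from below, let $p:=\max(-q,0)$. Then $\varepsilon p'+vp=-(Dw+k)\mathbf 1_{\{q<0\}}$. We multiply by $v''$, substitute $\varepsilon v''=vv'-\rho-(r-\rho)$ in the first term, and integrate by parts. This gives

$$\int_J\big(p^2+p\,v'^2\big)=\big[p(vv'-\rho)\big]_{-\xi}^{\xi}+\int_Jp(\rho'-q)-\int_Jp'(r-\rho)+\int_{J\cap\{q<0\}}(Dw+k)v''.$$

The first and last terms on the right are $o(\varepsilon^{-1})$, by (3.3), (2.7) and Lemma 2.2. Since $\varepsilon\|p'\|_{L^2(J)}\le C(1+\|p\|_{L^2(J)})$, the middle terms are $o(1)(1+\|p\|_{L^2(J)})$. Thus $\|p\|_{L^2(J)}=o(\varepsilon^{-1/2})$.

As $\int_Jq\to2\sigma$, we obtain $\|q\|_{L^1(J)}=o(\varepsilon^{-1/2})$, and so

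$$\int_J|\varepsilon qv'|^{1/2}\le\|q\|_{L^1(J)}^{1/2}\|\varepsilon v'\|_1^{1/2}\to0.$$

Therefore $\rho^2=2H-2\varepsilon qv'\to\sigma^2$ in measure on $J$. Fatou's lemma and (3.5) force $x_0=0$. Thus $R_0=|x|/2$, and $v_0=V_{a,b}$ by Lemma 2.3(a).

• *On the convergence of $r$.* By (3.5) and weak convergence, $\rho\to\frac12\operatorname{sgn}x$ in $L^2(-\xi,\xi)$ for every $\xi<1$. By (3.2) with $K=[1/4,1]$, the function $\rho$ is within $o(1)$ of a monotone function on $[1/2,1]$. Its values at both ends are bounded, so it is bounded there. The same holds on $[-1,-1/2]$. Hence $r\to\frac12\operatorname{sgn}x$ in $L^2(I)$, and $\mathcal L_w(v)\to1/2$. ∎

**Theorem 3.3** (Sharp gradient estimate). *Let $w$ be a weight and $M>0$. If $\Gamma(w)>0$ or $M<1/2$, then for all sufficiently small $\varepsilon$,*

$$c\varepsilon^5\le\mu_w(\varepsilon,M)\le C\varepsilon^5.$$

*Proof.* The upper bound is in Theorem 3.1. If the lower bound fails, Theorem 3.2 applies to some sequence. It gives $M\ge1/2$ and

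$$d(a,b):=\int_Iw\,(V_{a,b}+\operatorname{sgn}x)=0.$$

Since $|V_{a,b}|=\sqrt{|x|}$, this implies $\Gamma(w)\le0$, contrary to the hypothesis. ∎

**Remark 3.4.** For $w=1+\lambda\mathbf 1_{(0,1)}$ with $\lambda\ge0$, we have $\Gamma(w)=(\lambda-4)/3$. So one half of the interval must count more than five times as much as the other. The identity $u=\varepsilon(\log|u'|)'$ used in [1] gives the target $\int wu=\lambda\varepsilon\log(1-A^{-2})$. Unlike the target for $w=1$, this requires knowing the scalar $A$.

### 3.3. The two-shock plateau

Fix $-1<a<0<b<1$ and let $\gamma:=\frac15\min\{1+a,-a,b,1-b\}$. Define

$$\mathcal U:=\{v\in\mathcal A:\|v-V_{a,b}\|_2\le\delta\}.$$

We choose $\delta>0$, independent of $\varepsilon$, so small that two conditions hold. Every $v\in\mathcal U$ is negative somewhere in $(a,0)$ and positive somewhere in $(0,b)$. Moreover, $\|V_{a',b'}-V_{a,b}\|_2\le\delta$ implies $|a'-a|,|b'-b|\le\gamma$.

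**Lemma 3.5.** *As $\varepsilon\to0$, the following hold.*

*(i) There are $v\in\mathcal A$ with $v\to V_{a,b}$ and $r\to\frac12\operatorname{sgn}x$ in $L^2$.*

*(ii) If $v\in\mathcal U$ and $\limsup\|r\|_2^2\le1/2$, then $R\to|x|/2$ in $H^1$. Along a subsequence, $v\to V_{a',b'}$ in $L^2$ for some $a',b'$.*

*In particular, $m_\varepsilon:=\inf_{\mathcal U}\mathcal L_0\to1/2$.*

*Proof.* • *On (i).* For fixed $\tau\in(0,1)$, set

$$U(x):=x\Big(\frac{1+\tau}{x^2+\tau}\Big)^{1/4},\qquad T_s(x):=\tanh\frac{U(s)(x-s)}{2\varepsilon}.$$

Let $v$ be $UT_aT_b$ plus the exponentially small affine function that restores the boundary values. Near $s\in\{a,b\}$, we have $v=-UT_s$ up to an exponentially small error in $C^2$. Since $\varepsilon T_s''=-U(s)T_sT_s'$, the residual of $-UT_s$ is

$$\varepsilon U''T_s+2\varepsilon U'T_s'+UU'T_s^2+U\,(U-U(s))\,T_sT_s'.$$

Thus $r$ is bounded uniformly in $\varepsilon$ and tends to $UU'$ away from $a$ and $b$. As $\tau\to0$, we have $|U|\to\sqrt{|x|}$ and $UU'\to\frac12\operatorname{sgn}x$ boundedly. A diagonal choice proves (i).

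• *On (ii).* Each $v\in\mathcal U$ has a zero in $(a,b)$ at which $v'\ge0$, and hence $R\le0$. So any limit $R_0$ vanishes at some $x_*\in[a,b]$. By Lemma 2.3(b),

$$\frac12\ge\int_I(R_0')^2\ge\frac{R_0(-1)^2}{1+x_*}+\frac{R_0(1)^2}{1-x_*}\ge\frac1{2(1-x_*^2)}.$$

Equality must hold throughout. Hence $R_0=|x|/2$ and the convergence is strong. Lemma 2.3(a) identifies $v_0$. ∎

If $\Gamma(w)<0$, then $d(-1,0)<0<d(0,1)$. By continuity along the segment joining these points, $d(a,b)=0$ for some $-1<a<0<b<1$. For $w=1$, every pair with $a=-b$ has this property.

**Theorem 3.6** (Exponentially flat plateau). *Let $w$ be a weight and let $d(a,b)=0$ with $-1<a<0<b<1$. For small $\varepsilon$ there are $v_\varepsilon\in\mathcal A$ such that*

$$v_\varepsilon\to V_{a,b}\ \text{ in }L^2,\qquad\mathcal L_w(v_\varepsilon)\to\tfrac12,\qquad\|v_\varepsilon\|_{H^3}\le C\varepsilon^{-5/2},\qquad G(v_\varepsilon)\le e^{-c/\varepsilon},$$

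*and*

$$\mathcal L_w(v)\ge\mathcal L_w(v_\varepsilon)-e^{-c/\varepsilon}\qquad\text{for all }v\in\mathcal U.\tag{3.6}$$

*In particular, $\mu_w(\varepsilon,M)\le e^{-c/\varepsilon}$ for small $\varepsilon$ if $\Gamma(w)<0$ and $M>1/2$.*

*Proof.* • *On moving the shocks.* Choose $v\in\mathcal U$ with $\mathcal L_0(v)\le m_\varepsilon+e^{-1/\varepsilon}$, and let $R$ be its flux. By Lemmas 3.5 and 2.3(a), for small $\varepsilon$ we have $R\ge c$ on $K:=[b-4\gamma,b+4\gamma]$. Moreover, $v\ge c$ on $[b-4\gamma,b-2\gamma]$ and $v\le-c$ on $[b+2\gamma,b+4\gamma]$.

For $|t-b|\le\gamma$, let $z_t$ solve

$$\varepsilon z_t'=z_t^2/2-R\ \text{ on }K,\qquad z_t(t)=0.$$

The solution is positive to the left of $t$, negative to its right, and bounded by $\max_K\sqrt{2R}$. It therefore exists on all of $K$. The argument of Lemma 2.3(a) applies to it with $s=t$. Integration by parts as in (2.5) gives $\varepsilon\int_K(z_t')^2\le C$. Hence $z_t\to\operatorname{sgn}(t-x)\sqrt x$ in $L^2(K)$, uniformly in $t$.

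The difference satisfies $\varepsilon(z_t-v)'=\frac12(z_t+v)(z_t-v)$. Integrating outwards from $b\pm2\gamma$ shows that it is $O(e^{-c/\varepsilon})$ in $H^2$ on $\{3\gamma\le|x-b|\le4\gamma\}$.

Let $\chi$ be a fixed cutoff supported in $K$ and equal to one for $|x-b|\le3\gamma$. We replace $v$ by $v+\chi(z_t-v)$. The flux is unchanged for $|x-b|<3\gamma$ and outside $K$, so the residual changes by $O(e^{-c/\varepsilon})$ in $L^2$. In the same way we move the left shock to $a$.

The resulting function $v^t$ depends continuously on $t$, and $D(v^t)\to d(a,t)$ uniformly. Since $d(a,\cdot)$ is strictly increasing and vanishes at $b$, there are $t_\varepsilon\to b$ with $D(v^{t_\varepsilon})=0$. Thus $v^*:=v^{t_\varepsilon}$ satisfies

$$v^*\to V_{a,b}\ \text{ in }L^2,\qquad\mathcal L_w(v^*)\le m_\varepsilon+e^{-2c/\varepsilon}\le\inf_{\mathcal U}\mathcal L_w+e^{-2c/\varepsilon}.$$

• *On the construction of $v_\varepsilon$.* We use Ekeland's principle [10] in the following form. If a continuous function $f$ on a complete metric space is within $\lambda^2$ of its infimum at a point, then some $\hat v$ within distance $\lambda$ of that point has no larger value and minimizes $f+\lambda\operatorname{dist}(\cdot,\hat v)$.

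We apply this to $\mathcal L_w$ on $\mathcal U$ at $v^*$, with the metric of $X$ and $\lambda=e^{-c/\varepsilon}$. The point $\hat v$ is interior to $\mathcal U$, so $G(\hat v)\le e^{-c/\varepsilon}$.

Let $g$ and $\rho$ correspond to $\hat v$, and put $v_\varepsilon:=\hat v+h$, where $h\in X$ solves $h''=g/\varepsilon^2$. Then $\varepsilon v_\varepsilon''=\hat v\hat v'-\rho$, and the $H^3$ bound follows from Lemma 2.2 and (2.7). The loss is a quartic polynomial on $\mathcal A$, and $\|\hat v\|_{H^2}\le C\varepsilon^{-3/2}$. Adding $h$ therefore changes the loss and its gradient by exponentially small amounts. Decreasing $c$ completes the proof. ∎

### 3.4. An additional energy constraint

Multiplying (1.1) by $u$ and integrating gives the energy balance $Q(u)=0$, where

$$Q(v):=\varepsilon\int_I(v')^2+\varepsilon\big(v'(1)+v'(-1)\big)-\tfrac23.$$

The loss $\mathcal M:=\mathcal L_1+Q^2$ vanishes at $u$ and satisfies the error bound (2.4). However, it loses the uniqueness of critical points proved in Theorem 3.1.

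**Theorem 3.7** (A spurious local minimum). *Let $-a=b=2^{-2/3}$. For small $\varepsilon$, the loss $\mathcal M$ has a local minimizer that converges to $V_{a,b}$ in $L^2$, with $\mathcal M\to1/2$. Moreover, $\mathcal M(v)\ge1/2+c$ for all $v\in\mathcal A$ with $\|v-V_{a,b}\|_2=\delta$.*

*Proof.* We follow the scheme of Kohn and Sternberg [11]. Consider any sequence in $\mathcal U$ with $\varepsilon\to0$ and $\limsup\mathcal M\le1/2$. By Lemma 3.5(ii), $r\to\frac12\operatorname{sgn}x$ in $L^2$, so $D\to0$ and $Q\to0$. By (2.5), $Q=\int rv$. Along a subsequence with $v\to V_{a',b'}$, we therefore have

$$D\to\tfrac43\big(b'^{3/2}-|a'|^{3/2}\big),\qquad Q\to\tfrac23\big(b'^{3/2}+|a'|^{3/2}-1\big).$$

Hence $(a',b')=(a,b)$, and the whole sequence converges to $V_{a,b}$. This proves the lower bound on the sphere.

For fixed $\varepsilon$, the sublevel sets of $\mathcal M$ are bounded in $H^2$ by Lemma 2.2. Since $H^2$ embeds compactly in $C^1$, the functional is weakly lower semicontinuous and attains its minimum on $\mathcal U$. By Lemma 3.5(i), this minimum is at most $1/2+o(1)$. The minimizers therefore converge to $V_{a,b}$ and are interior points. ∎

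Consequently, a continuous descent path that starts in $\mathcal U$ with $\mathcal M<1/2+c$ never leaves $\mathcal U$.

### 3.5. Common mechanism

The residual determines the flux but is almost blind to the position of any shock. For stability, a constraint only has to locate the single shock with flux $1/2$, and every positive weight does so. For training, it must also act on the two shocks with flux $|x|/2$. If $\Gamma(w)>0$, the constraint is violated on this entire family and keeps moving the shocks. If $\Gamma(w)<0$, it vanishes on a curve, which becomes the plateau. The mass and energy constraints vanish together at an isolated point, which becomes a local minimum.

## 4. Training by gradient descent

We now transfer these results to finite networks. Let $v^0\in\mathcal A$ be an initial approximation with $\|v^0\|_{H^3}\le\varepsilon^{-3}$, for example $v^0=-x$. We use

$$v_\theta:=v^0+\frac1{\sqrt m}\sum_{j=1}^m\alpha_j\varphi_j,$$

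where $\varphi_j$ is $\tanh(\omega_jx+\beta_j)$ minus its affine interpolant at $\pm1$. For a slope $W\ge1$, the initial parameter $\theta_0$ is given by

$$\alpha_j=0,\qquad\omega_j=W,\qquad\beta_j=-Wy_j,\qquad y_j:=-2+4j/m.$$

All parameters are trained by $\theta_{i+1}=\theta_i-\eta\nabla\Phi(\theta_i)$, where $\Phi(\theta):=\mathcal L_w(v_\theta)$.

On the ball $|\theta-\theta_0|\le\Lambda$, the Hessian of $\Phi$ is bounded by some $P(\Lambda)\ge1$ that is a polynomial in $\Lambda$, $W$ and $\varepsilon^{-1}$. Let $\theta(t)$ be the polygonal path with $\theta(i\eta)=\theta_i$. If $\eta\le1/(2P(\Lambda))$, then as long as the path stays in this ball,

$$\frac d{dt}\Phi(\theta(t))\le-\tfrac12|\dot\theta|^2,\qquad|\theta(t)-\theta_0|^2\le2t\big(\Phi(\theta_0)-\Phi(\theta(t))\big).\tag{4.1}$$

### 4.1. Exponential training time

**Theorem 4.1** (Slow training). *Let $w=0$, or let $w$ be a weight with $\Gamma(w)<0$. For small $\varepsilon$ there is an initial approximation with $\mathcal L_w(v^0)\le1$ such that, for all $m$, $W$ and $\eta\le1/(2P(1))$,*

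$$\|v_{\theta_i}-u\|_2\ge c\qquad\text{whenever }i\eta\le e^{c/\varepsilon}.$$

*Proof.* We use the energy argument of Bronsard and Kohn [12]. For $\Gamma(w)<0$, take $v^0=v_\varepsilon$ from Theorem 3.6. For $w=0$, take $u(\cdot-1/4)$ plus the affine boundary correction, which has exponentially small loss.

In both cases $\|v^0-u\|_2\ge c$, and the loss can decrease by at most $e^{-c/\varepsilon}$ within a fixed $L^2$ distance of $v^0$. Since $|\varphi_j|\le2$, we have $\|v_\theta-v^0\|_2\le3|\theta-\theta_0|$. By (4.1), $|\theta(t)-\theta_0|^2\le2te^{-c/\varepsilon}$ until the path leaves a ball of fixed radius. The path therefore moves an exponentially small distance up to time $e^{c/2\varepsilon}$. ∎

### 4.2. Polynomial training time

**Theorem 4.2** (Fast training). *Let $w$ be a weight, and assume $\Gamma(w)>0$ or $M<1/2$. For small $\varepsilon$ and every $\tau\in(0,1)$, there are $m$, $W$, $N$ and $\eta^{-1}$, all at most $C(\varepsilon\tau)^{-C}$, with the following property. For every initial approximation with $\mathcal L_w(v^0)\le M$,*

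$$\mathcal L_w(v_{\theta_N})\le\tau,\qquad\|v_{\theta_N}-u\|_2^2\le C\sqrt\tau.$$

*Proof.* Let $T=N\eta\ge1$, $\Lambda:=1+\sqrt{2MT}$ and $\eta\le1/(2P(\Lambda))$. By (4.1), the path stays in the ball of radius $\Lambda$, the loss decreases, and $\sum_{i<N}\eta|\nabla\Phi(\theta_i)|^2\le2M$.

• *On the features.* As in lazy training [13], a large width preserves the approximation properties of the initial features. We claim that for $z\in H^1(I)$ and $|\theta-\theta_0|\le\Lambda$, there is $\zeta\in\mathbb R^m$ with

$$|\zeta|\le C\|z\|_{H^1},\qquad\Big\|z-\frac1{\sqrt m}\sum_j\zeta_j\varphi_j''\Big\|_2\le C\nu\|z\|_{H^1},\tag{4.2}$$

where $\nu:=W^{-1}+W^3m^{-1}+\Lambda(W+\Lambda)^2m^{-1/2}$.

Choose $f\in H^3(\mathbb R)$ supported in $[-2,2]$, with $f''=z$ on $I$ and $\|f\|_{H^3}\le C\|z\|_{H^1}$. The function $\frac12\int f'(y)\tanh(W(x-y))\,dy$ is the convolution of $f$ with $\frac W2\operatorname{sech}^2(Wx)$. Its second derivative is therefore within $CW^{-1}\|f\|_{H^3}$ of $z$ in $L^2(I)$.

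We replace the integral by its Riemann sum at the points $y_j$. This gives $\zeta_j=2m^{-1/2}f'(y_j)$ and adds an error of at most $CW^3m^{-1}\|f\|_{C^2}$. Finally, $\varphi_j''$ is Lipschitz in $(\omega_j,\beta_j)$ with constant $C(W+\Lambda)^2$. The Cauchy–Schwarz inequality gives the last term of $\nu$ and proves (4.2).

• *On the gradient.* At $v=v_{\theta_i}$, the definition of $\rho$ gives

$$g=-\varepsilon^2(v-v^0)''+z,\qquad z:=\varepsilon(vv'-\rho)-\varepsilon^2(v^0)''.$$

By Lemma 2.2 and (2.7), $\|z\|_{H^1}\le C/\varepsilon$. By (2.1), $\zeta\cdot\nabla_\alpha\Phi=-2m^{-1/2}\sum_j\zeta_j\int g\varphi_j''$ for every $\zeta$. Using this first with $\zeta=\alpha$ and then with the vector from (4.2), we obtain

$$G^2=\tfrac{\varepsilon^2}2\,\alpha\cdot\nabla_\alpha\Phi+\int gz\le\tfrac{\varepsilon^2}2\,\alpha\cdot\nabla_\alpha\Phi+\frac C\varepsilon\big(|\nabla\Phi|+\nu G\big).$$

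The first term telescopes. Writing $\alpha^{(i)}$ for the output weights at step $i$, we have

$$\sum_{i<N}\eta\,\alpha^{(i)}\cdot\nabla_\alpha\Phi(\theta_i)=-\tfrac12|\alpha^{(N)}|^2+\tfrac12\sum_{i<N}\eta^2|\nabla_\alpha\Phi(\theta_i)|^2\le M.$$

Young's inequality and averaging over $i$ now give

$$\min_{i<N}G(v_{\theta_i})^2\le C\big(\varepsilon^{-1}T^{-1/2}+\varepsilon^{-2}\nu^2\big).$$

By Theorem 3.3 and the monotonicity of the loss, the left side is at least $c\varepsilon^5\Phi(\theta_N)$. We choose $T=C\varepsilon^{-12}\tau^{-2}$, then $W$ and $m$ so that $\nu\le c\varepsilon^{7/2}\tau^{1/2}$, and finally $N=\lceil2TP(\Lambda)\rceil$. These choices are polynomial and give $\Phi(\theta_N)\le\tau$. The error bound follows from (2.4). ∎

For the displaced shock used in Theorem 4.1, $\mathcal L_1(v^0)\to1/4$. From that initial state, the mass constraint reduces the training time from exponential to polynomial. From the two-shock state it does not, while the weight of Remark 3.4 with $\lambda>4$ does.

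## 5. Conclusion

For the Burgers problem, stability does not determine which integral constraint is best. All positive weights give equivalent losses, and each removes the exponentially slow motion of a single shock. The sign of $\Gamma(w)$ decides whether an exponentially flat plateau remains, and the plateau can only lie at the loss value $1/2$. A further valid constraint can make the landscape worse.

The exponent $5$ refers to gradients in the $H^2$ metric, whereas (3.6) and Theorem 3.7 do not involve a gradient. The constant in the lower bound of Theorem 3.3 comes from compactness and is not explicit. We have not decided the borderline cases $\Gamma(w)=0$ with $M\ge1/2$, and $\Gamma(w)<0$ with $M=1/2$. All losses use exact integrals. Finally, Theorem 4.1 concerns particular initial states, and we do not claim that typical initializations reach the plateau. The runs reported in [1] ended far below it.

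## References

1. M.-S. Lee, *When and why can integral constraints improve the accuracy of physics-informed neural networks?*, arXiv:2611.25515.
2. M. Raissi, P. Perdikaris and G. E. Karniadakis, *Physics-informed neural networks: A deep learning framework for solving forward and inverse problems involving nonlinear partial differential equations*, J. Comput. Phys. 378 (2019).
3. J. Lemoine and A. Münch, *A fully space-time least-squares method for the unsteady Navier–Stokes system*, arXiv:1909.05034.
4. J. Sirignano, K. Spiliopoulos and S. Cohen, *Global convergence of DGM and PINN algorithms for solving nonlinear PDEs*, arXiv:2607.24726.
5. C. Esteve-Yagüe, R. Tsai and S. Osher, *When does least-squares residual minimization solve a differential equation?*, arXiv:2609.35716.
6. P. Rathore, W. Lei, Z. Frangella, L. Lu and M. Udell, *Challenges in training PINNs: A loss landscape perspective*, ICML 2024.
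7. A. J. P. de Oliveira, *Why PINNs misplace viscous Burgers shocks*, arXiv:2612.42766.
8. B. T. Polyak, *Gradient methods for the minimisation of functionals*, USSR Comput. Math. Math. Phys. 3 (1963).
9. G. Kreiss and H.-O. Kreiss, *Convergence to steady state of solutions of Burgers' equation*, Appl. Numer. Math. 2 (1986).
10. I. Ekeland, *On the variational principle*, J. Math. Anal. Appl. 47 (1974).
11. R. V. Kohn and P. Sternberg, *Local minimisers and singular perturbations*, Proc. Roy. Soc. Edinburgh Sect. A 111 (1989).
12. L. Bronsard and R. V. Kohn, *On the slowness of phase boundary motion in one space dimension*, Comm. Pure Appl. Math. 43 (1990).
13. L. Chizat, E. Oyallon and F. Bach, *On lazy training in differentiable programming*, NeurIPS 2019.
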